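\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ch}{\widehat{c}_n}
\newcommand{\dhat}{\widehat{d}_n}
\newcommand{\Hh}{\widehat{H}_n}
\newcommand{\NL}{N_{\mathrm{learn}}}
\newcommand{\NT}{N_{\mathrm{test}}}
\newcommand{\NU}{N_{\mathrm{unc}}}
\newcommand{\NC}{N_{\mathrm{cond}}}
\newcommand{\NW}{N'_{\mathrm{cond}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\begin{center}
\textbf{When a test set cannot be avoided: sample sizes for learning a rule\\
and covering its generalization error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
We study how many observations are needed, in the worst case over generative
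models, to fit a nearly optimal rule and to report a confidence set of given
length for its generalization error. Sample splitting uses the sum of the
sample sizes that the two tasks require separately. We show that, as the regret,
the failure probability $\delta$, and the length tend to zero, this sum is
optimal, including its leading constant, in two settings. In the first, the
class is any fixed Vapnik--Chervonenkis class with at least two rules, and
coverage is conditional on the fitted rule. In the second, one rule must be
selected from $K\to\infty$ logically independent candidates,
$\log(1/\delta)=o(\log K)$, and coverage may be unconditional. For unconditional
coverage of the marginal mean outcome in a two-arm randomized trial, under
further growth conditions, we find the optimal sample size in the second setting
and show that it is smaller than that of splitting. All lower bounds follow from
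one inequality, in which a prior cancels part of the information in the sample.
\end{abstract}

\section{Introduction}
A study that produces a classifier or a treatment rule is expected to say how
well that rule will perform. The simplest way to do so is to withhold a test
set. This gives an interval that is valid for every learning algorithm, even
conditionally on the fitted rule, but the withheld observations contribute
nothing to learning. Much effort has therefore gone into using the same
observations for both purposes. Examples include bounds on the training error
\citep{LM}, cross-validation \citep{Bayle,Fava}, corrections for selection
\citep{FST,AKM,ZF,NPW}, and randomized selection \citep{TT,Bakshi}.
Coverage conditional on the fitted rule is discussed by \citet{RR}.
\citet{LQ} propose a conditional interval for the least squares classifier that
withholds no data, and leave its analysis open.

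It has not been clear how much any such method can save. \citet{Cox} compared
splitting with an exact test for the largest of several normal means, and
\citet{RWG} drew attention to a trade-off between prediction and inference.
\citet{FST} showed that splitting is typically inadmissible, because it discards
information left over after selection. \citet{KL21,KL24} studied the length of
conditional intervals after polyhedral selection, with and without
randomization. \citet{GNSW} and \citet{Feldman} exhibited algorithms whose error
cannot be estimated consistently, using classes too large to be learned from the
sample. To our knowledge, no sharp bound is available that applies to all pairs
of a learning algorithm and a confidence procedure in problems where both tasks
are feasible.

We provide such bounds. Let $\NL$ be the smallest sample size at which regret
$\epsilon$ can be guaranteed with probability $1-\delta$. Let $\NT$ be the size
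of a test set that gives an interval of half-length $w$. We show that, as
$\epsilon,\delta,w\to0$, doing both requires
\[
\{1+o(1)\}\,(\NL+\NT)
\]
observations in two settings. The first is conditional coverage in any fixed
Vapnik--Chervonenkis (VC) class with at least two rules, e.g., linear
classifiers. The second is unconditional coverage when one rule is selected from
$K\to\infty$ logically independent candidates and $\log(1/\delta)=o(\log K)$.
Thus, in the worst case, no fixed fraction of the data can serve both purposes.
Under explicit conditions on $w$, the number of \emph{additional} observations is
asymptotic to $\NT$ even when this is a vanishing fraction of the total. Sample
sizes do not always add in this way. In the second setting the larger of the two
suffices if a mixture of rules may be reported, and for the marginal mean outcome
in a randomized trial the answer lies between the maximum and the sum.

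The paper is organized as follows. In Section 2, we define the sample sizes,
state the inequality behind our lower bounds, and apply it to conditional and
unconditional confidence sets in classification. In Section 3, we treat
single-stage decision problems. Section 4 discusses limitations. Proofs are in
the Appendix.

\section{Sample sizes in classification}
Let $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$ be independent draws from $P$, with labels
in $\{-1,1\}$. For a rule $c:\mathrm{dom}\,\bX\to\{-1,1\}$ write
$M(c)\triangleq P\{Y\ne c(\bX)\}$ for its generalization error and
$\widehat M_n(c)$ for its training error. Fix a class $\mathcal C$ of rules,
assumed to satisfy the usual measurability conditions. A \emph{procedure} maps
the data, and possibly an independent random seed, to a rule
$\ch\in\mathcal C$ and a Borel set $\Hh$ of length (Lebesgue measure) at most
$2w$. It is otherwise unrestricted. We consider the following requirements, each
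of which is to hold for every $P$.
\begin{itemize}
\item[(R1)] Learning:
$P\{M(\ch)>\inf_{c\in\mathcal C}M(c)+\epsilon\}\le\delta$.
\item[(R2)] Unconditional coverage: $P\{M(\ch)\in\Hh\}\ge1-\alpha$.
\item[(R3)] Conditional coverage:
$P\{M(\ch)\in\Hh\mid\ch\}\ge1-\alpha$ almost surely.
\item[(R3$'$)] The inequality in (R3) holds with probability at least $1-\delta$.
\end{itemize}
Requirement (R3$'$) is a uniform version of the asymptotic conditional coverage
defined by \citet{LQ}.

Let $\NL$ be the smallest $n$ for which some procedure satisfies (R1). Let $\NU$,
$\NC$, and $\NW$ be the smallest $n$ for which some procedure satisfies (R1)
together with (R2), (R3), and (R3$'$), respectively. Let $\NT$ be the smallest
number of Bernoulli trials that admits a level $1-\alpha$ confidence set of
length at most $2w$ for the success probability. A procedure may discard
observations, so each task remains feasible at larger sample sizes. Sample
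splitting shows that
\begin{equation}\label{split}
\max(\NU,\NW)\le\NC\le\NL+\NT .
\end{equation}
Throughout, $\alpha\in(0,1)$ is fixed and $z$ is the $1-\alpha/2$ quantile of the
standard normal distribution, whose density and distribution function are
$\varphi$ and $\Phi$. Unless stated otherwise, limits are taken along an
arbitrary sequence with $\epsilon,\delta,w\to0$, and $a\sim b$ means $a/b\to1$.
It is well known, and verified in the Appendix, that
\[
\NT\sim m\triangleq\frac{z^2}{4w^2}.
\]

\subsection{An inequality for selected parameters}
Selection based on the data does not alter a posterior distribution
\citep{Dawid}, so Bayesian arguments give lower bounds for selected parameters
\citep[see][]{SS}. A flat prior only shows that $n\ge\{1-o(1)\}m$. We use
instead a log-\emph{convex} prior density $\rho$ with $(\log\rho)''=k$. If the
log-likelihood has curvature $-n$, the log-posterior has curvature $-(n-k)$, as
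though $k$ observations had been deleted. That a posterior can be more dispersed
than the likelihood is familiar from Tweedie's formula \citep{Efron}. Such a
prior must be truncated, and the following lemma bounds the effect of the
truncation.

\begin{lem}\label{key}
Let $(\Omega,\mu)$ be a $\sigma$-finite measure space. For each $\omega\in\Omega$
let $f_\omega:[0,b]\to(0,\infty)$ be twice continuously differentiable with
$(\log f_\omega)''\ge-I$, and let $H_\omega\subseteq[0,b]$ have length at most
$\ell$, both being jointly measurable. Define
\[
p(\lambda)=\int f_\omega(\lambda)\,d\mu(\omega),\qquad
q(\lambda)=\int f_\omega(\lambda)\mathbf 1\{\lambda\in H_\omega\}\,d\mu(\omega).
\]
Let $\rho>0$ be twice continuously differentiable with $(\log\rho)''\ge k$, and
let $J>0$ satisfy $J\ge I-k$. Then, with $\kappa=2\Phi(\ell\sqrt J/2)-1$,
\begin{equation}\label{keyineq}
\int_0^b\rho q\le\kappa\int_0^b\rho p
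+\frac{3\ell}{2}\left\{\rho(0)p(0)+\rho(b)p(b)\right\}.
\end{equation}
\end{lem}
\noindent
In our applications, $p(\lambda)$ is the probability that a given rule is
selected, $q(\lambda)$ is the probability that it is selected and its error is
covered, $I=n$, and $\ell\sim4w$. For fixed $\eta\in(0,1)$,
\begin{equation}\label{kappa}
\ell\sim4w\ \text{ and }\ J\sim(1-\eta)m\quad\text{imply}\quad
\kappa\to2\Phi(z\sqrt{1-\eta})-1<1-\alpha .
\end{equation}
Thus, if $n-k$ falls short of $m$, coverage fails unless the boundary terms in
(\ref{keyineq}) are substantial. We show that (R1) makes these terms negligible
for $k$ nearly as large as $\NL$.

\subsection{Conditional confidence sets for $M(\ch)$}
Our first result applies to every fixed class that can be learned.

\begin{thm}\label{cond}
Let $\mathcal C$ be a fixed class of finite VC dimension that contains at least
two distinct rules. Then $\NL\sim2\log(1/\delta)/\epsilon^2$ and
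\[
\NW\sim\NC\sim\NL+\NT .
\]
If, in addition,
\begin{equation}\label{fine1}
w^2\left\{\epsilon^{-2}\log\log(1/\delta)+\log(1/\delta)\right\}\to0,
\end{equation}
then $\NW-\NL\sim\NC-\NL\sim\NT$.
\end{thm}
\noindent
When $\delta$ tends to zero slowly, (\ref{fine1}) asks only that the interval be
of slightly smaller order than the regret. Some such condition is needed for
$\NW$. If $w\ge\epsilon$, then at $n=\NL$ the intervals $\widehat M_n(c)\pm w$
cover simultaneously with probability at least $1-\delta^{4-o(1)}$, by
(\ref{tal}) below, and Markov's inequality gives $\NW=\NL$ eventually.

The cost in Theorem \ref{cond} can be due entirely to conditioning. If
$\mathcal C=\{c,-c\}$, then an interval for $M(c)$ yields one for $M(\ch)$, so
that $\NU=\max(\NL,\NT)$. The proof also limits what is possible for the least
squares classifier $\ch(\bx)=\mathrm{sign}(\bx^\intercal\widehat\beta_n)$.

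\begin{cor}\label{ls}
Let $\ch$ be the least squares classifier in any fixed dimension, and let
$C<\infty$. No sequence of sets $\Hh$ of length at most $C/\sqrt n$ satisfies
\[
\sup_P P\left[P\{M(\ch)\in\Hh\mid\ch\}<1-\alpha\right]\to0 .
\]
\end{cor}

In Theorem \ref{cond} the difficulty of learning comes from the small failure
probability. The next result concerns the opposite regime, in which $\delta$ is
fixed and the class grows. It covers linear classifiers in growing dimension.

\begin{thm}\label{vc}
Fix $\gamma\in(0,1)$ and $\delta\in(0,1/2]$. Suppose that $\mathcal C$ has VC
dimension $v$, where $v\to\infty$ and $v/n\to0$, and let
$w=z/\{2\sqrt{(1-\gamma)n}\}$. For all large $n$, any procedure that satisfies
(R1) and (R3) has
\[
\epsilon\ge\frac1{60}\sqrt{\frac{v}{\gamma n}} .
\]
\end{thm}
\noindent
Hence a conditional interval as short as that from a test set of size
$(1-\gamma)n$ forces a regret of the order attained with the remaining $\gamma n$
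observations. Splitting matches this bound up to a factor that does not depend on
$\gamma$, $v$, or $n$. We do not know the best constant in this regime.

\subsection{Unconditional confidence sets for $M(\ch)$}
One might hope to recover the test set by giving up conditional coverage. For a
rich class this is not possible. We make the following assumptions.
\begin{itemize}
\item[(A1)] The class $\mathcal C=\{c_1,\ldots,c_K\}$ is logically independent,
i.e., $\{c_1(\bx),\ldots,c_K(\bx)\}$ takes every value in $\{-1,1\}^K$ as $\bx$
varies.
\item[(A2)] $K\to\infty$ and $\log(1/\delta)=o(\log K)$.
\end{itemize}
Assumption (A1) holds, for example, when one of $K$ binary biomarkers is to be
chosen. It places no restriction on $P$.

\begin{thm}\label{unc}
Assume (A1) and (A2). Then $\NL\sim\log K/(2\epsilon^2)$ and
\[
\NU\sim\NC\sim\frac{\log K}{2\epsilon^2}+\frac{z^2}{4w^2}.
\]
If, in addition,
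\begin{equation}\label{fine2}
\sqrt{\frac{\log(\delta^{-1}\log K)}{\log K}}+\epsilon^2=o(\NT/\NL),
\end{equation}
then $\NU-\NL\sim\NC-\NL\sim\NT$. These conclusions continue to hold if $\Hh$ is
only required to have expected length at most $2w$ under every $P$.
\end{thm}
\noindent
The preceding result can be read as a frontier at a given sample size. With $n$
observations, the best regret on its own is asymptotic to
$\epsilon_n=\sqrt{\log K/(2n)}$, and the best half-length on its own to
$w_n=z/(2\sqrt n)$. Under (A1) and (A2), every procedure that satisfies (R1) and
(R2) obeys
\[
\left(\frac{\epsilon_n}{\epsilon}\right)^2+\left(\frac{w_n}{w}\right)^2\le1+o(1),
\]
and varying the split traces out the boundary. This applies whether the interval
is obtained by cross-validation, the bootstrap, a correction for selection, or
added noise. It also shows that conditional coverage has no first-order cost in
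this problem. Furthermore, if $\log K=o(n)$, empirical risk minimization attains
$\epsilon\sim\epsilon_n$ with $\delta=1/\log K$. Its error therefore has no
confidence set that satisfies (R2) and has expected length $O(n^{-1/2})$
uniformly in $P$.

It matters in Theorem \ref{unc} that a single member of $\mathcal C$ is reported.
Suppose instead that a procedure may report a mixture, i.e., a distribution over
$\mathcal C$ from which a rule is drawn afresh for each new input. The error of a
mixture is the corresponding average of the $M(c)$.

\begin{prop}\label{mix}
Let $\mathcal C$ be any class of $K$ rules and assume (A2). If mixtures may be
reported, then (R1) and (R2) can both be satisfied with
$\{1+o(1)\}\max\{\log K/(2\epsilon^2),\,m\}$ observations.
\end{prop}
\noindent
This proposition combines two known devices, exponential weights \citep{CL} and
progressive validation \citep{BKL}; see also \citet{LV}. We include it for
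contrast. Sequential methods do use each observation twice, and they cover the
average error of a sequence of rules. Theorem \ref{unc} shows that the saving
cannot be retained when one rule has to be named.

\section{Sample sizes in decision making}
We now consider a randomized trial with observations $(\bX,A,Y)$. The treatment
$A$ is uniform on $\{-1,1\}$ and independent of $\bX$, and larger values of the
outcome $Y\in[0,1]$ are preferred. The marginal mean outcome under a decision rule
$d$ is
\begin{equation}\label{value}
V(d)=2\mathbb E\left[Y\mathbf 1\{A=d(\bX)\}\right]
=\mathbb EY+\mathbb E\left\{(Y-1/2)Ad(\bX)\right\}.
\end{equation}
Given a class $\mathcal D=\{d_1,\ldots,d_K\}$, let $N_V$ be the smallest $n$ for
which some procedure returns $\dhat\in\mathcal D$ and a set $\Hh$ of length at
most $2w$ such that, for every trial distribution $P$,
\[
P\Big\{V(\dhat)<\max_{d\in\mathcal D}V(d)-\epsilon\Big\}\le\delta
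\quad\text{and}\quad P\{V(\dhat)\in\Hh\}\ge1-\alpha .
\]
Only half of the patients in a test set follow a given rule. Sample splitting
therefore uses about $k_0+2m$ patients, where $k_0=\log K/(2\epsilon^2)$.

This is not optimal, because the first term on the right of (\ref{value}) does
not depend on the rule. Let $\dhat$ maximize
$\sum_{i\le k}(Y_i-1/2)A_id(\bX_i)$ over $\mathcal D$, and define
\begin{equation}\label{vhat}
\widehat V_n=\frac1n\sum_{i=1}^nY_i
+\frac1{n-k}\sum_{i=k+1}^n(Y_i-1/2)A_i\dhat(\bX_i).
\end{equation}
The following result shows that this is the only saving available.

\begin{thm}\label{dec}
Assume that $\mathcal D$ satisfies (A1) and (A2), that $K\epsilon\to0$, and that
$m/k_0$ is bounded away from zero and infinity. Then
\[
N_V\sim n^*\triangleq\frac12\left\{k_0+2m+\sqrt{k_0^2+(2m)^2}\right\}.
\]
This sample size is attained by $\widehat V_n\pm w$ with a suitable $k\sim k_0$,
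after each $Y_i$ is replaced by a Bernoulli draw with mean $Y_i$.
\end{thm}
\noindent
The number $n^*$ is the root exceeding $k_0$ of $1/n+1/(n-k_0)=1/m$. It lies
strictly between $\max(k_0,2m)$ and $k_0+2m$. When $k_0=2m$ it is about $15\%$
smaller than the sample size for splitting. Thus, although a decision problem can
be written as weighted classification, the optimal designs for the two problems
differ.

\section{Discussion}
We identified two settings in which withholding a test set is asymptotically
minimax among all ways of fitting a rule and covering its generalization error.
In these settings, a study that must meet both goals without distributional
assumptions can be sized by adding two standard formulas. This does not conflict
with the inadmissibility of splitting. Methods that reuse the data can give much
shorter intervals under favorable generative models, e.g., when one rule is
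clearly best. Our results say that they cannot improve the guarantee available at
the design stage. The results are asymptotic, and the remainders decay slowly in
$K$ and $1/\delta$.

Several questions remain open. We have not determined the unconditional sample
size for linear classifiers in growing dimension, nor the conditional sample size
for the marginal mean outcome. The condition $K\epsilon\to0$ in Theorem \ref{dec}
is used only for the lower bound, and we do not know whether it can be removed.
It would also be of interest to find the analog of $n^*$ for multi-stage trials.

\section{Appendix: proofs}
We call $B\in\{-1,1\}$ a \emph{sign with parameter $\lambda$} if
$P(B=\pm1)=e^{\pm\lambda}/(2\cosh\lambda)$. Then
$P(B=-1)=(1-\tanh\lambda)/2$, and the log-likelihood of $n$ independent copies has
second derivative at least $-n$. A set of length $2w$ for $P(B=-1)$, or for
$P(B=1)$, corresponds to a set of $\lambda\in[0,b]$ of length at most
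$\ell=4w\cosh^2b$. If $b\to0$ then $\ell\sim4w$, as required in (\ref{kappa}).
Inequalities between terms of a sequence are understood to hold eventually.

\subsection{Proof of Lemma \ref{key}}
Fix $\omega$, and write $h=\rho f_\omega$ and $H=H_\omega$, so that
$(\log h)''\ge-J$. It suffices to show that
\begin{equation}\label{point}
\int_Hh\le\kappa\int_0^bh+\frac{3\ell}2\{h(0)+h(b)\}
\end{equation}
and to integrate over $\omega$. The argument is a one-dimensional form of the
contraction theorem of \citet{Caf}, modified to allow for the endpoints. By
rescaling we may take $J=1$. Define
\[
F(x)=\sqrt{\pi/2}\,h(0)+\int_0^xh,\qquad G(x)=\sqrt{\pi/2}\,h(b)+\int_x^bh .
\]
The sum $Z=F(x)+G(x)$ is constant, and $T(x)=\Phi^{-1}\{F(x)/Z\}$ is increasing and
continuously differentiable. Let $D$ be the set on which $h>\max\{h(0),h(b)\}$.

Fix $x\in D$, and put $\nu=x+(\log h)'(x)$ and $t=x-\nu$. By Taylor's theorem,
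\[
h(y)\ge g(y)\triangleq h(x)\varphi(y-\nu)/\varphi(t),\qquad y\in[0,b].
\]
Both $g(0)$ and $g(b)$ are smaller than $g(x)=h(x)$, so the mode $\nu$ lies in
$(0,b)$. The ratio $R(u)=\Phi(u)/\varphi(u)$ is increasing and
$R(0)=\sqrt{\pi/2}$. Hence $\int_{-\infty}^0g\le\sqrt{\pi/2}\,h(0)$ and
$\int_b^\infty g\le\sqrt{\pi/2}\,h(b)$. It follows that
\[
Z\Phi\{T(x)\}=F(x)\ge h(x)R(t),\qquad Z\Phi\{-T(x)\}=G(x)\ge h(x)R(-t).
\]
Use the first inequality if $t\ge T(x)$ and the second otherwise. In either case
$h(x)\le Z\varphi\{T(x)\}$, i.e., $T'(x)\le1$. Thus $T(H\cap D)$ has length at most
$\ell$, and
\[
\int_{H\cap D}h=Z\int_{T(H\cap D)}\varphi\le\kappa Z
\le\kappa\int_0^bh+\frac\ell2\{h(0)+h(b)\},
\]
where we used $\kappa\le\ell/\sqrt{2\pi}$. Finally,
$\int_{H\setminus D}h\le\ell\{h(0)+h(b)\}$. This proves (\ref{point}). \qed

\medskip
We record two consequences. Suppose that $n\le(1-\eta)m$ Bernoulli trials admit a
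confidence set of length at most $2w$ and level $1-\alpha-o(1)$. The lemma with
$\rho=p=1$ and $b=\sqrt w$ gives $1-\alpha-o(1)\le\kappa+3\ell/\sqrt w$, which
contradicts (\ref{kappa}). Conversely, if $n\ge(1+\eta)m$, the sample proportion
plus or minus $w$ has level at least $1-\alpha$, by the central limit theorem
along subsequences. Hence $\NT\sim m$. Next, if $\bX$ is a constant $\bx_0$, then
$M(\ch)$ equals $P(Y=1)$ or $1-P(Y=1)$ according to the observed sign
$\ch(\bx_0)$. Thus (R2) or (R3$'$) yields a confidence set for $P(Y=1)$ of level
$1-\alpha-\delta$, and
\begin{equation}\label{test}
\min(\NU,\NW)\ge\{1-o(1)\}m .
\end{equation}

\subsection{Proofs of Theorem \ref{cond} and Corollary \ref{ls}}
Write $\Lambda=\log(1/\delta)$, $k_0=2\Lambda/\epsilon^2$,
$b=\epsilon(1+\epsilon^2)$, and $k_1=2\Lambda/b^2$. Then $\tanh b>\epsilon$ and
$k_0-k_1=O(\Lambda)$.

\emph{Upper bound on $\NL$.} We use the following inequality of \citet{Tal}; see
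\citet[Theorem 2.14.9]{VW}. Suppose that a class $\mathcal F$ of $[0,1]$-valued
functions has $L_2(Q)$ covering numbers at radius $u$ at most $(C_0/u)^V$, for all
probability measures $Q$ and all $0<u<C_0$. Then, for a constant $C$ depending
only on $C_0$ and $V$, and with $\mathbb P_n$ the empirical distribution,
\begin{equation}\label{tal}
P\Big\{\sqrt n\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|>t\Big\}\le Ct^Ve^{-2t^2},
\qquad t\ge1 .
\end{equation}
Apply this to the functions
$[1+\mathbf 1\{y\ne c(\bx)\}-\mathbf 1\{y\ne c'(\bx)\}]/2$ with
$c,c'\in\mathcal C$. The regret of an empirical risk minimizer is at most twice the
supremum in (\ref{tal}). It therefore exceeds $\epsilon$ with probability at most
$C(\epsilon\sqrt n)^Ve^{-n\epsilon^2/2}$ whenever $\epsilon\sqrt n\ge2$, and so
\begin{equation}\label{up1}
\NL\le k_0+O(\epsilon^{-2}\log\Lambda).
\end{equation}

\emph{Lower bound on $\NL$.} Choose $\bx_0$ at which two rules in $\mathcal C$
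disagree. Under $P_\lambda$ let $\bX=\bx_0$ and let $Y$ be a sign with parameter
$\lambda$. For $\lambda\in[0,b]$ define
\[
p(\lambda)=P_\lambda\{\ch(\bx_0)=-1\}+P_{-\lambda}\{\ch(\bx_0)=1\},
\]
and define $q(\lambda)$ by intersecting both events with $\{M(\ch)\in\Hh\}$. On
either event, $M(\ch)=(1+\tanh\lambda)/2$ and the regret is $\tanh\lambda$. Thus
$p(0)=1$, and (R1) gives $p(b)\le2\delta$. Let $S=\sum_iY_i$. The sum of the two
error probabilities of a test is at least the integral of the smaller likelihood,
so
\begin{equation}\label{np}
p(\lambda)\ge\frac{\mathbb E_0e^{-\lambda|S|}}{\cosh^n\lambda}
\ge e^{-1-n\lambda^2/2}P_0(|S|\le1/b)
\ge\frac{c_*e^{-n\lambda^2/2}}{1+b\sqrt n}
\end{equation}
for an absolute constant $c_*>0$. The last step follows from Chebyshev's inequality
and the unimodality of the binomial distribution. Taking $\lambda=b$ gives
$\NL b^2\ge2\Lambda-O(\log\Lambda)$. Hence $\NL\sim k_0$.

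\emph{Lower bound on $\NW$.} Assume (\ref{fine1}) and $m=O(k_0)$. Fix
$\eta\in(0,1/3)$ small enough that $k=k_1-2\eta m\ge0$. Suppose that, along a
subsequence, some procedure satisfies (R1) and (R3$'$) with
$n=\lfloor k_1+(1-3\eta)m\rfloor$. The events defining $p$ are determined by $\ch$,
so (R3$'$) gives $q\ge(1-\alpha)p-2\delta$. Apply Lemma \ref{key} with $\omega$
consisting of the choice between $P_\lambda$ and $P_{-\lambda}$, the data, and the
seed, restricted to the relevant event. Take $I=n$, $J=(1-\eta)m\ge n-k$, and
\[
\rho(\lambda)=\exp(k\lambda^2/2+\eta mb\lambda).
\]
This weight increases from $\rho(0)=1$ to $\rho(b)=e^{k_1b^2/2}=1/\delta$. Since
(\ref{fine1}) implies $\ell=o(b)$, we obtain
\begin{equation}\label{small}
(1-\alpha-\kappa)\int_0^b\rho p\le2\delta\int_0^b\rho+\frac{3\ell}2(1+2)=O(b).
\end{equation}
On the other hand, for $\lambda\in[\eta b/2,\eta b]$,
\[
\log\rho(\lambda)-n\lambda^2/2\ge\eta mb\lambda-m\lambda^2/2\ge\eta^2mb^2/4 .
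\]
Because $b\sqrt n=O(\sqrt\Lambda)$, it follows from (\ref{np}) that $\int\rho p$ is
at least a constant multiple of $b\Lambda^{-1/2}\exp(\eta^2mb^2/4)$. By
(\ref{fine1}), $mb^2/\log\Lambda\to\infty$. This contradicts (\ref{small}) and
(\ref{kappa}). As $\eta$ is arbitrarily small,
\begin{equation}\label{low1}
\NW\ge k_1+\{1-o(1)\}m .
\end{equation}

To finish, pass to a subsequence along which $m/k_0$ has a limit in $[0,\infty]$.
If the limit is infinite, (\ref{low1}) follows from (\ref{test}). Thus
(\ref{low1}) holds whenever (\ref{fine1}) does. In that case (\ref{up1}) gives
$\NL\le k_1+o(m)$, and the second claim follows from (\ref{split}). If the limit is
positive, then (\ref{fine1}) holds automatically and the first claim follows from
the second. If it is zero, the first claim follows from $\NW\ge\NL$ and
(\ref{split}). \qed

\medskip
For Corollary \ref{ls}, suppose that such sets exist. Let $\delta$ be the larger of
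$1/n$ and the displayed supremum, let $\epsilon^2=2\log(1/\delta)/n$, and let
$w=C/(2\sqrt n)$. Then $k_0=n$ and $m=z^2n/C^2$. Under $P_\lambda$ with
$\bx_0\ne0$, the fitted value at $\bx_0$ is $S/n$, so Hoeffding's inequality gives
$p(b)\le2e^{-n\epsilon^2/2}=2\delta$. This is the only consequence of (R1) used in
deriving (\ref{low1}). Hence $n\ge\{1-o(1)\}(n+m)$, a contradiction. \qed

\subsection{Proof of Theorem \ref{vc}}
Suppose that, along a subsequence, (R1) and (R3) hold with
$\epsilon=\sqrt{v/(\gamma n)}/60$. Fix $\gamma'\in(\gamma,1)$ with
$\gamma'\le1.1\gamma$. Put $k=\gamma'n$, $J=n-k$, $a=9\epsilon$, and
$b=a+\sqrt{v/k}$. Then $b\to0$ and $a\sqrt k\le0.16\sqrt v$.

Let $\bx_1,\ldots,\bx_v$ be shattered by $\mathcal C$. For $\theta\in\mathbb R^v$,
under $P_\theta$ let $\bX$ be uniform on these points and, given $\bX=\bx_j$, let
$Y$ be a sign with parameter $\theta_j$. For $s\in\{-1,1\}^v$ let $E_s$ be the event
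that $\ch(\bx_j)=s_j$ for all $j$. For $\lambda\in[0,b]$ define
\[
p(\lambda)=2^{-v}\sum_{(u,s)}P_{a(u-s)+\lambda s}(E_s),
\]
where the sum is over pairs $u,s\in\{-1,1\}^v$ that differ in at most $v/8$
coordinates. Define $q$ by intersecting $E_s$ with $\{M(\ch)\in\Hh\}$, so that (R3)
gives $q\ge(1-\alpha)p$. Along each line $\theta=a(u-s)+\lambda s$, the
log-likelihood has second derivative at least $-n$. On $E_s$ we have
$M(\ch)=1/2-(2v)^{-1}\sum_js_j\tanh\theta_j$, whose derivative in $\lambda$ is at
most $-1/\{2\cosh^2(3b)\}$. Hence Lemma \ref{key} applies with $\ell\sim4w$, and
(\ref{kappa}) holds because $m=(1-\gamma)n$.

We bound $p$ at three points. Under $P_{au}$, a rule that differs from $u$ at more
than $v/8$ points has regret greater than $(\tanh a)/8>\epsilon$. Thus
$p(a)\ge1/2$. By the binary entropy bound, there are at most $e^{0.38v}$ sets of at
most $v/8$ coordinates, so $p(b)\le e^{0.38v}$. At $\lambda=0$, pairs with the same
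difference $u-s$ have the same distribution and disjoint events. There are at most
$e^{0.38v}2^{v/8}$ differences, so $p(0)\le e^{0.38v}2^{-7v/8}\le e^{-0.22v}$.

Take $\rho(\lambda)=e^{k(b-\lambda)^2/2}$. Then $\rho(b)=1$, $\rho(a)=e^{v/2}$, and
$\rho(0)\le e^{0.68v}$. Lemma \ref{key} gives
$\int\rho p=O(n^{-1/2}e^{0.46v})$. However, $\rho p$ is a mixture of functions $h$
with $(\log h)''\ge-n$, and each of these satisfies
$h(a+t)+h(a-t)\ge2h(a)e^{-nt^2/2}$. Since $a\pm n^{-1/2}\in[0,b]$, integration over
$0\le t\le n^{-1/2}$ gives
\[
\int_0^b\rho p\ge n^{-1/2}\rho(a)p(a)\ge n^{-1/2}e^{v/2}/2 .
\]
As $v\to\infty$, this is a contradiction. \qed

\subsection{Proof of Theorem \ref{unc}}
Write $\Lambda=\log K$ and $k_0=\Lambda/(2\epsilon^2)$. Let $r_0$ denote the left
side of (\ref{fine2}), which tends to zero by (A2). Apply Hoeffding's inequality to
all $K$ rules in one direction and to an optimal rule in the other. With
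probability at least $1-\delta$, an empirical risk minimizer has regret at most
$\{\sqrt{\log(2K/\delta)}+\sqrt{\log(2/\delta)}\}/\sqrt{2n}$. Hence
\begin{equation}\label{up2}
\NL\le k_0\{1+O(r_0)\}.
\end{equation}

\emph{The prior.} By (A1), for any $(\lambda_1,\ldots,\lambda_K)$ there is a
distribution under which $Yc_1(\bX),\ldots,Yc_K(\bX)$ are independent signs with
these parameters, $Y$ is uniform and independent of them, and $\bX$ is determined
by $c_1(\bX),\ldots,c_K(\bX)$. Then $M(c_j)=(1-\tanh\lambda_j)/2$. Let
$a=2\epsilon(1+2\epsilon^2)$, so that $(\tanh a)/2>\epsilon$. Let
$r=2\sqrt{\log\Lambda}$, and define $k$ and $b$ by
\[
a\sqrt k=\sqrt{2\Lambda}-r,\qquad b\sqrt k=\sqrt{2\Lambda}.
\]
Then $k=k_0\{1-O(r_0)\}$ and $b\to0$. Draw $\lambda_1,\ldots,\lambda_K$
independently from the distribution $\Pi$ that has density
\begin{equation}\label{prior}
\rho(\lambda)=\frac{\sqrt k}{K\Lambda}\,e^{k(b-\lambda)^2/2}
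\end{equation}
on $(0,b]$ and places its remaining mass $\pi_0$ at zero. We have
$\rho(0)=K\rho(b)=\sqrt k/\Lambda$ and $\int\rho\le b\rho(0)=\sqrt{2/\Lambda}$, so
$\pi_0\to1$. The expected number of $j$ with $\lambda_j>a$ is
\begin{equation}\label{good}
K\int_a^b\rho=\Lambda^{-1}\int_0^re^{u^2/2}\,du\ge\Lambda^{-1}e^{(r-1)^2/2}\to\infty .
\end{equation}
Thus such a $j$ exists with probability tending to one. When it does, every rule
with parameter zero has regret greater than $\epsilon$.

\emph{The lower bound.} Assume $m\ge k_0/\Lambda$ and fix $\eta\in(0,1)$. Suppose
that, along a subsequence, some procedure satisfies (R1) and (R2) with
$n=\lfloor k+(1-\eta)m\rfloor$. Let $P_{j,\lambda}$ denote probability when
$\lambda_j=\lambda$ and the other parameters are drawn from $\Pi$. Define
\[
p(\lambda)=\sum_{j=1}^KP_{j,\lambda}(\ch=c_j),\qquad
q(\lambda)=\sum_{j=1}^KP_{j,\lambda}\{\ch=c_j,\ M(c_j)\in\Hh\}.
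\]
Exactly one rule is selected, so $\int p\,d\Pi=1$. By (R2),
$\int q\,d\Pi\ge1-\alpha$. The probability that the selected rule has parameter
zero is $\pi_0p(0)$, which is at most $\delta+o(1)$ by (R1) and (\ref{good}). Also
$p(b)\le K$. Apply Lemma \ref{key} with $\omega$ consisting of $j$, the other
parameters, the data, and the seed, restricted to $\{\ch=c_j\}$. With $I=n$ and
$J=(1-\eta)m$ it gives
\[
1-\alpha\le\pi_0p(0)+\int_0^b\rho q
\le o(1)+\kappa+\frac{3\ell\sqrt k}{2\Lambda}\{p(0)+1\}.
\]
Here $\ell\sqrt k=O(\sqrt{k_0/m})=O(\sqrt\Lambda)$, so the last term tends to zero.
This contradicts (\ref{kappa}). Hence
\begin{equation}\label{low2}
\NU\ge k_0\{1-O(r_0)\}+\{1-o(1)\}m\qquad\text{whenever }m\ge k_0/\Lambda .
\end{equation}

The quantity $\NL$ does not depend on $w$. Choosing $w$ so that $m=k_0$, we find
from (\ref{split}), (\ref{up2}), and (\ref{low2}) that $\NL\sim k_0$. Condition
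(\ref{fine2}) now says that $r_0k_0=o(m)$, which implies $m\ge k_0/\Lambda$. The
same three displays then give the second claim. The first claim follows along
subsequences, from the second if $m/k_0$ is bounded away from zero, and from
$\NU\ge\NL$ if $m/k_0\to0$.

\emph{Expected length.} Now let $\ell_\omega$ be $2\cosh^2b$ times the length of
$\Hh$. It bounds the length of $H_\omega$, and its mean under the joint law of
parameters and data is at most $\ell$. Let $\tau$ be the tangent line at $\ell$ to
the concave function $t\mapsto2\Phi(t\sqrt J/2)-1$ on $[0,\infty)$. It is
nonnegative and increasing. Because $\ell\sqrt J$ has a finite positive limit,
$\tau(C\ell)\ge1$ for some constant $C$. Using (\ref{point}) when
$\ell_\omega\le C\ell$, and the trivial bound otherwise, we get
\[
\int_{H_\omega}h\le\tau(\ell_\omega)\int_0^bh+\frac{3C\ell}2\{h(0)+h(b)\}.
\]
After integration over $\omega$, the first term on the right is at most
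$\mathbb E\tau(\ell_\omega)\le\tau(\ell)=\kappa$. The rest of the proof is
unchanged. \qed

\subsection{Proof of Proposition \ref{mix}}
Fix $\eta>0$ and let $n\ge(1+\eta)\max\{\log K/(2\epsilon^2),m\}$. Write
$L_{ij}=\mathbf 1\{Y_i\ne c_j(\bX_i)\}$. Exponential weighting gives probability
vectors $(\pi_{i1},\ldots,\pi_{iK})$, depending only on the first $i-1$
observations, such that
$\sum_{i,j}\pi_{ij}L_{ij}\le\min_j\sum_iL_{ij}+\sqrt{(n/2)\log K}$
\citep[Theorem 2.2]{CL}. Draw $j_i$ from the $i$th vector and report the uniform
mixture of $c_{j_1},\ldots,c_{j_n}$, whose error is
$\overline M=n^{-1}\sum_iM(c_{j_i})$. Let $M^*=\min_jM(c_j)$. By Azuma's inequality
and (A2), with probability at least $1-\delta$,
\[
\overline M-M^*\le\sqrt{\log K/(2n)}+O\big\{\sqrt{\log(1/\delta)/n}\big\}\le\epsilon .
\]
The variables $L_{ij_i}-M(c_{j_i})$ are bounded martingale differences with
conditional variances $M(c_{j_i})\{1-M(c_{j_i})\}$. Since $M(c_{j_i})\ge M^*$, the
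average of these variances is within $\overline M-M^*=o_P(1)$ of the constant
$M^*(1-M^*)\le1/4$. By the martingale central limit theorem along subsequences, the
interval $n^{-1}\sum_iL_{ij_i}\pm w$ covers $\overline M$ with probability at least
$2\Phi(z\sqrt{1+\eta})-1-o(1)$, uniformly in $P$. \qed

\subsection{Proof of Theorem \ref{dec}}
\emph{Upper bound.} Replacing each outcome by a Bernoulli draw leaves $V$
unchanged, so assume that $Y$ is binary. Fix $\eta>0$, and let
$k=\lceil(1+\eta)k_0\rceil$ and $n=\lceil(1+\eta)n^*\rceil$. The summands that
define $\dhat$ lie in $[-1/2,1/2]$, so the learning requirement follows as in
(\ref{up2}). By (\ref{vhat}), $\widehat V_n-V(\dhat)=T_1+T_2$, where
$T_1=n^{-1}\sum_{i\le k}(Y_i-\mathbb EY)$ and $T_2$ is the sum over $i>k$ of the
conditionally centered variables
\[
(Y_i-1/2)\left\{\frac1n+\frac{A_i\dhat(\bX_i)}{n-k}\right\}.
\]
Given the first $k$ observations, these are independent, each with variance
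\[
\frac14\left\{\frac1{n^2}+\frac1{(n-k)^2}\right\}
-\left\{\frac{\mathbb EY-1/2}n+\frac{V(\dhat)-\mathbb EY}{n-k}\right\}^2 .
\]
We have $V(\dhat)=\max_dV(d)+o_P(1)$, and $k$, $n-k$, and $m$ are of the same order.
The conditional variance of $\sqrt m\,T_2$ is therefore asymptotically nonrandom.
Any sequence of distributions thus has a subsequence along which $\sqrt m\,T_1$ and
$\sqrt m\,T_2$ converge jointly to independent centered normal variables. Their total
variance is at most $\lim(m/4)\{1/n+1/(n-k)\}=1/\{4(1+\eta)\}$. Hence
$\widehat V_n\pm w$ has coverage at least $2\Phi(z\sqrt{1+\eta})-1-o(1)$, uniformly
in $P$.

\emph{Lower bound.} Fix $\eta\in(0,1)$ and suppose that, along a subsequence, both
requirements hold with $n=\lfloor(1-\eta)n^*\rfloor$. Let $\Lambda=\log K$,
$k=(1-\eta)k_0$, and $b=\sqrt{2\Lambda/k}=2\epsilon/\sqrt{1-\eta}$. Draw
$\lambda_1,\ldots,\lambda_K$ from the prior $\Pi$ defined by (\ref{prior}). Since
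$(b-2\epsilon)\sqrt k\ge2\sqrt{\log\Lambda}$, the calculation (\ref{good}) shows that
some $\lambda_j$ exceeds $2\epsilon$ with probability tending to one.

Choose the law of $\bX$ so that $d_1(\bX),\ldots,d_K(\bX)$ are independent and
uniform. For $|\beta|\le2\sqrt\epsilon$ let $Y$ be binary with
\[
\mathbb E(2Y-1\mid\bX,A)=\beta+A\sum_{j=1}^K\lambda_jd_j(\bX).
\]
The right side tends to zero uniformly because $K\epsilon\to0$. By (\ref{value}),
$V(d_j)=(1+\beta+\lambda_j)/2$. Let $E$ be the event that
$|\sum_iA_id_j(\bX_i)|\le2\sqrt{n\Lambda}$ for all $j$. By Hoeffding's inequality it
has probability at least $1-2/K$, and $\sqrt{n\Lambda}=o(n)$.

Put $s=1-k_0/n^*$. This number lies in $(0,1)$, is bounded away from zero, and
satisfies $m=n^*s/(1+s)$. We apply Lemma \ref{key} along the lines
$(\lambda_j,\beta)=(\lambda,\beta_0+s\lambda)$. On $E$, the second derivative of the
log-likelihood along such a line is at least
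\[
-\{1+o(1)\}\sum_{i=1}^n\{A_id_j(\bX_i)+s\}^2\ge-I,\qquad I=\{1+o(1)\}n(1+s^2).
\]
The value $V(d_j)$ has slope $(1+s)/2$ along the line, so $\ell=4w/(1+s)$. With
$J=I-k\sim(1-\eta)n^*s(1+s)$, we get $\ell^2J/4\to(1-\eta)z^2$. Thus $\kappa$ has the
same limit as in (\ref{kappa}).

Let $P_{j,\lambda,\beta}$ denote probability with $\lambda_j=\lambda$, the given
$\beta$, and the other parameters drawn from $\Pi$. Define
\[
p(\lambda)=\frac1{2\sqrt\epsilon}\int_{-\sqrt\epsilon}^{\sqrt\epsilon}
\sum_{j=1}^KP_{j,\lambda,\beta_0+s\lambda}(\dhat=d_j,\ E)\,d\beta_0,
\]
and define $q$ by adding the event $\{V(d_j)\in\Hh\}$. Change variables to
$\beta=\beta_0+s\lambda$. For every $\lambda\in[0,b]$, the range of integration
contains $\{|\beta|\le\sqrt\epsilon-b\}$ and is contained in
$\{|\beta|\le\sqrt\epsilon+b\}$, and $b=o(\sqrt\epsilon)$. Applying the two
requirements at each fixed $\beta$ therefore gives
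\[
\int p\,d\Pi\le1+o(1),\qquad\int q\,d\Pi\ge1-\alpha-o(1),\qquad\pi_0p(0)=o(1).
\]
Also $p(b)\le K$ and $\ell\sqrt k=O(1)$. As in the proof of Theorem \ref{unc}, Lemma
\ref{key} yields $1-\alpha\le\kappa+o(1)$, a contradiction. \qed

\end{document}
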